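# Efficient and near-optimal quantification of evidence against local realism with many independently chosen settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified prediction-based-ratio (PBR) protocol of Zhang, Glancy, and Knill computes $p$-values against local realism cheaply, but it is limited by the Bell inequalities supplied to it. The full PBR protocol gains evidence at the optimal rate, at a cost exponential in the number of settings. We give a randomized protocol for finite configurations with independently chosen settings. It is valid against models with memory, and its $p$-value is never more than twice that of the simplified protocol. For $N$ trials and any $0<\alpha<1$, it uses $O(N^\alpha)$ additional operations per trial. Suppose that the numbers of parties and outcomes are fixed and that the trials are independent and identically distributed, with at most $N^{1-\alpha}$ possible results. Then, with high probability and uniformly in the number of settings, the gain per trial is at most $O((\ln N)^{-1/2})$ below the optimal rate, and every source whose infidelity to local realism exceeds a constant times $(\ln N)^{-1}$ is detected. Unless 3SAT with $m$ clauses has a randomized $2^{O(m^\theta)}$-time algorithm for some $\theta<1$, no polynomial-time protocol improves the first exponent for no-signaling sources or the second for quantum sources.

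## I. Introduction

Local realism (LR) restricts the correlations between distant measurements, and quantum systems can exceed these restrictions [1]. An experiment has finitely many trials, and an LR model may remember the earlier ones [2]. Evidence against LR is therefore reported as a $p$-value that is valid against all such models. If the trials are independent and identically distributed (i.i.d.) according to $q$, the best possible growth rate of $-\ln p$ is the statistical strength $S_q$, the Kullback–Leibler divergence from $q$ to the closest LR distribution [3,4].

Existing protocols trade this gain rate against computation. Gill's martingale-based protocol [5] is cheap and uses one Bell inequality. The full prediction-based-ratio (PBR) protocol [6] attains $S_q$, but it optimizes over a number of LR models that is exponential in the number of settings. Zhang, Glancy, and Knill [7] introduced the simplified PBR protocol, which optimizes over a supplied list of Bell inequalities. Their main result is that this efficient protocol has gain rate $G_{\rm sPBR}\ge G_{\rm mart}$. It gives no control of $S_q-G_{\rm sPBR}$.

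Later work sharpened the tail bounds for a fixed inequality [8], applied PBRs to other hypotheses [9], and established optimal rates for general betting tests [10]. To our knowledge, all protocols known to approach $S_q$ for every source still optimize over all LR models or all Bell inequalities. Even testing membership in the LR polytope is NP-hard [11].

Here we remove the exponential dependence on the number of settings, for finite configurations in which the parties choose their settings independently. The resulting *sampled PBR protocol* has four properties. First, it is exactly valid against memory and loses at most a factor of two to the simplified protocol on any data. Second, it competes on every data sequence with damped versions of all Bell inequalities, without being given any. Third, for i.i.d. trials and fixed numbers of parties and outcomes, it comes within any fixed $\epsilon$ of $S_q$ at a cost per trial independent of the number of settings, after a number of trials linear in the number of possible results. Fourth, under the assumption on 3SAT stated in the abstract, its accuracy exponent is optimal for no-signaling sources and its sensitivity exponent is optimal for quantum sources. We also show that the equality $G_{\rm sPBR}=S_q$, conjectured in Ref. [7] for a family of high-dimensional tests, fails in that family in all sufficiently large dimensions.

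The protocol builds on exhaustive sampling [12], which Aaronson, Impagliazzo, and Moshkovitz [13] used to approximate the LR bound of a *given* game with independent questions. Refs. [14,15] treat the same problem. We combine this idea with the multiplicative update of Ref. [16], products of independent estimates in the spirit of Ref. [17], and online gradient ascent [18], which was used for betting tests in Ref. [19]. The work here is to obtain an exactly valid $p$-value from noisy estimates of LR bounds while controlling the loss in logarithmic gain. The lower bounds use zero-knowledge coloring [20], the idea of reducing to a consistency problem through simulatable marginals [21], and the magic square [22], which Ref. [23] also uses as a gadget.

These results concern scaling. The guarantees are not uniform in the numbers of parties and outcomes, and the constants are far too large for present experiments.

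## II. Preliminaries

There are $l\ge2$ parties, each with at most $s$ settings and with $d\ge2$ outcomes. A trial result $x=(z,a)$ lists all settings and outcomes, so it takes one of $K=(sd)^l$ values. The settings have a known product distribution $\mu=\mu_1\times\cdots\times\mu_l$. A *source* is any distribution $q$ of $x$ with this marginal. We use natural logarithms.

A deterministic model $f$ sets $a_i=f_i(z_i)$, and an LR distribution is a mixture of deterministic models. The null hypothesis is that each trial, conditional on the past, has an LR distribution. A statistic $p_N$ of $N$ trials is *valid* if $\Pr(p_N\le y)\le y$ for all $y\ge0$ under this hypothesis. It may use random numbers independent of the experiment. Its gain per trial is $\hat G_N=-N^{-1}\ln p_N$.

Write $B(R)=\max_{p\in\rm LR}\langle R\rangle_p$. As in Ref. [7], a Bell function $R$ is *standardized* if $R\ge0$ and $B(R)\le1$. The statistical strength and the infidelity to LR are

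$$S_q=\min_{p\in\rm LR}\Big\langle\ln\frac qp\Big\rangle_q,\qquad h_q=1-\rho^2,\qquad \rho=\max_{p\in\rm LR}\sum_x\sqrt{p(x)q(x)}.$$

Let $p^*$ and $p^\circ$ be the respective optimizers. Both are positive on the support of $q$, since otherwise mixing in uniform outcomes would improve them. Differentiating the objectives toward any other LR distribution shows that

$$R^*=q/p^*,\qquad R^\circ=\rho^{-1}\sqrt{q/p^\circ}\tag{1}$$

are standardized, where both are set to zero off the support of $q$. Put $\chi_q=\langle R^*\rangle_q-1\ge0$. Since $q$ is at most $d^l$ times the LR distribution with uniform outcomes, $\chi_q<d^l$.

For i.i.d. trials from $q$, any valid $p_N$, any LR distribution $p$, and any $\tau$ and $\delta>0$,

$$\Pr(\hat G_N\ge\tau+\delta)\le\Pr\Big(\frac1N\sum_n\ln\frac{q(X_n)}{p(X_n)}>\tau\Big)+e^{-N\delta}.\tag{2}$$

Indeed, outside the event on the right, the probability of a data sequence under $q$ is at most $e^{N\tau}$ times its probability under $p$. In particular, no valid protocol has a gain rate above $S_q$.

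## III. PBR protocols

### A. Full and simplified PBR protocols

A PBR protocol multiplies nonnegative factors, one per trial, each with conditional mean at most one under LR. If $T$ is their product, Markov's inequality shows that $\min(1/T,1)$ is valid. The full protocol takes its factors from estimates of $R^*$. The simplified protocol takes them from convex combinations of $M$ given standardized Bell functions, one of which is the constant 1. We denote its product by $T^{(\rm sPBR)}$. The case $M=1$ is allowed.

### B. Sampled PBR protocol

Let $c=l^2\ln d$, and fix the number of trials $N$ and an integer $t\ge c$. For $0<\eta\le1/2$, define the *damped* version of a function $R\ge0$ by

$$R^{[\eta]}=\frac{R}{1-\eta+\eta R}.$$

The following procedure replaces the optimization over LR models. An operation is an arithmetic step, a table access, or a draw of a setting.

**Lemma 1.** *Given a table $R$ with values in $[0,t]$, a randomized procedure using $O(l^2t^6d^{l(t+1)})$ operations returns a probability distribution $\nu$, supported on at most $t^5d^l$ trial results, such that*

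$$B(R^{[\eta]})\le1+(1-\eta)\Big(\mathbb E\langle R\rangle_\nu-1+\frac c{\eta t}\Big),\tag{3}$$

*and, for every fixed function $R'$ with values in $[0,t]$,*

$$\mathbb E\langle R'\rangle_\nu\le B(R')+\frac c{3t}.\tag{4}$$

The proof is in App. 1. Equation (3) will give validity, and Eq. (4) will give the gain.

For each $\eta\in\{1/2,1/3,\dots,1/t\}$, the protocol maintains a table $R_n\in[1/t,t]^K$, starting from $R_1=1$. It processes trial $n$ in three steps.

1. Run the procedure independently $J=4t^3$ times on $R_n$. Call the outputs $\nu_{n,1},\dots,\nu_{n,J}$ and their average $\nu_n$. Set
$$u_{n,k}=(1-\eta)\Big(\langle R_n\rangle_{\nu_{n,k}}-1+\frac c{\eta t}\Big).$$
2. Record the factor
$$F_n=R_n^{[\eta]}(x_n)\prod_{k=1}^J\Big(1-\frac{u_{n,k}}J\Big).$$
3. Obtain $R_{n+1}$ by clipping the entries of $R_n+\sqrt{K/N}\,\nabla\ell_n(R_n)$ to $[1/t,t]$, where
$$\ell_n(R)=\ln R^{[\eta]}(x_n)-(1-\eta)(\langle R\rangle_{\nu_n}-1).$$

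With $T^{(\eta)}=\prod_nF_n$, the protocol reports

$$p_N=\min(1/T,1),\qquad T=\frac12T^{(\rm sPBR)}+\frac1{2(t-1)}\sum_\eta T^{(\eta)}.\tag{5}$$

**Theorem 1.** *For every finite configuration with independently chosen settings and every integer $t\ge c$, the following hold.*

*(i) The value $p_N$ is valid against LR with memory, and $p_N\le2p_N^{(\rm sPBR)}$ always.*

*(ii) Apart from computing $T^{(\rm sPBR)}$, the protocol uses $O(d^{2lt})$ operations per trial, with an absolute implied constant.*

*(iii) Fix any data sequence, any standardized Bell function $R$, and any $\eta\in\{1/2,\dots,1/t\}$. With probability at least $1-e^{-8N/t}$ over the protocol's random numbers,*

$$\hat G_N\ge\frac1N\sum_{n=1}^N\ln R^{[\eta]}(x_n)-\frac{3c}{\eta t}-t^2\sqrt{\frac KN}.\tag{6}$$

*(iv) For i.i.d. trials from any source $q$, with probability at least $1-2t^3/N$,*

$$\hat G_N\ge\max\Big\{S_q-4\sqrt{\frac{c\chi_q}t},\ \frac{h_q}2\Big\}-\frac{8c}t-t^2\sqrt{\frac KN}.\tag{7}$$

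The proof is in App. 2.

### C. Computational resource costs

One evaluation of the full protocol's objective costs $O(Kd^{ls})$ operations [7]. Since $d^{ls}\le K^s$, the number of settings is the only parameter that makes this superpolynomial in the size of the frequency table. The cost in Theorem 1 does not depend on $s$.

For fixed $l,d,\epsilon$, a constant $t$ in Eq. (7) gives a gain of at least $S_q-\epsilon$ after $O(K)$ trials, at constant cost per trial. Alternatively, take $t=\lfloor\alpha\ln N/(2l\ln d)\rfloor$, and use the simplified protocol alone if this is less than $c$. Theorem 1, the bound $\chi_q<d^l$, and Eq. (2) then give the following.

**Corollary 1.** *Let $0<\alpha<1$. In every finite configuration with independently chosen settings, this protocol uses $O(N^\alpha)$ additional operations per trial, with an absolute implied constant. For i.i.d. trials from a fixed source, $\hat G_N\to S_q$ in probability. Moreover, there is a constant $C=C(l,d,\alpha)$ such that*

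$$\hat G_N\ge\max\Big\{S_q-\frac C{\sqrt{\ln N}},\ \frac{h_q}2-\frac C{\ln N}\Big\}\tag{8}$$

*with probability tending to one, uniformly over all $s$ with $K\le N^{1-\alpha}$ and all i.i.d. sources.*

The uniformity is the essential point. The limit $S_q$ alone could be reached by spreading the full optimization over a number of trials exponential in $s$. Equation (8) needs only polynomially many.

## IV. Protocol comparison

Equation (8) bounds the shortfall from $S_q$ by $C(\ln N)^{-1/2}$. It also gives $p_N\le e^{-Nh_q/4}$ whenever $h_q\ge4C(\ln N)^{-1}$. We first compare these two exponents with those of arbitrary protocols, whether or not they use PBRs.

**Theorem 2.** *Consider a valid, possibly randomized, classical protocol for two parties with $d=1536$ and independent uniform settings, running in time polynomial in $N$ and $s$. Let $\epsilon>0$. Suppose that one of the following holds for i.i.d. trials, for all large $N$ and all $s\le(\ln N)^5$.*

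*(a) For every no-signaling source, $\hat G_N\ge S_q-(\ln N)^{-1/2-\epsilon}$ with probability at least $2/3$.*

*(b) For every quantum source with $h_q\ge(\ln N)^{-1-\epsilon}$, we have $p_N\le1/3$ with probability at least $2/3$.*

*Then, for some $\theta<1$, 3SAT with $m$ clauses has a bounded-error randomized algorithm running in time $2^{O(m^\theta)}$.*

The proof is in App. 3. The nonexistence of such an algorithm is a weaker assumption than the randomized exponential-time hypothesis. See Ref. [24] for lower bounds under assumptions of this type. Hardness of computing LR bounds [13,15] does not directly give Theorem 2, because a protocol receives only trial results and need not output a Bell inequality.

Next we compare with the simplified protocol in the main example of Ref. [7]. This is the test of the Collins–Gisin–Linden–Massar–Popescu (CGLMP) inequality [25], with uniform setting choices and with the measurements and state in Eqs. (9) and (15) of Chen *et al.* [26]. Using only the CGLMP and constant Bell functions, Ref. [7] found $G_{\rm sPBR}=S_q$ numerically for $d\le13$ and conjectured equality for the tests studied there.

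**Proposition 1.** *For this family of tests and these two Bell functions, $G_{\rm sPBR}<S_q$ for all sufficiently large $d$.*

The sampled protocol therefore has a strictly higher gain rate for these $d$. The proof, in App. 4, gives no explicit threshold, so it does not decide equality for the finitely many dimensions plotted in Ref. [7].

## V. Extensions

The proofs of validity and of Eq. (6) use the structure of LR only through Lemma 1. They apply to any convex null hypothesis on a finite set that has a procedure satisfying Eqs. (3) and (4).

Independence of the settings cannot simply be dropped. App. 3 constructs quantum sources with correlated settings, $d=1536$, and $h_q$ bounded below by a positive constant, which no valid protocol can all detect in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For quantum sources and independent settings, we have not determined the best exponent of the shortfall from $S_q$. Theorem 2(a) uses no-signaling sources that need not be quantum.

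## Appendix

### 1. Proof of Lemma 1

Put $\lambda=\eta/l$ and

$$\phi_i=\frac{R-1}{1+(l-i)\lambda(R-1)},\qquad 0\le i\le l.$$

Then $\phi_l=R-1$ and $R^{[\eta]}=1+(1-\eta)\phi_0$. For $i\ge1$, we have $1+\lambda\phi_i>0$ and $\phi_{i-1}=\phi_i/(1+\lambda\phi_i)$. Since $\ln(1+y)\ge y/(1+y)$,

$$\ln(1+\lambda\phi_i)\ge\lambda\phi_{i-1}.\tag{A1}$$

*The procedure.* Draw joint settings $z^1,\dots,z^t$ independently from $\mu$. For each of the $d^{lt}$ lists $\mathbf a=(a^1,\dots,a^t)$ of joint outcomes, define response distributions $w_i^j(b|y)$ for outcome $b$ of party $i$ at setting $y$, as follows. Start with $w_i^1=1/d$. Let $g_i^j(y,b)$ be the mean of $\phi_i$ when

- each party $r<i$ has setting $z_r^j$ and responds independently according to $w_r^j$;
- party $i$ has setting $y$ and outcome $b$;
- each party $r>i$ has setting $z_r^j$ and outcome $a_r^j$.

Set

$$w_i^{j+1}(b|y)=\frac{w_i^j(b|y)\,[1+\lambda g_i^j(y,b)]}{1+\lambda\bar g_i^j(y)},\qquad\bar g_i^j(y)=\sum_bw_i^j(b|y)g_i^j(y,b).$$

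The distribution

$$p_{\mathbf a}(z,a)=\mu(z)\,\frac1t\sum_{j=1}^t\prod_{i=1}^lw_i^j(a_i|z_i)$$

is LR. Draw $t^5$ fresh joint settings, and let $\hat p_{\mathbf a}$ be given by the same formula with their empirical distribution in place of $\mu$. Return as $\nu$ a distribution $\hat p_{\mathbf a}$ with the largest mean of $R$.

Responses are computed only at the $t+t^5$ sampled settings of each party. One update at one setting costs $O(ld^l)$ operations. Each list therefore costs $O(l^2t^6d^l)$ operations, including the evaluation of $\hat p_{\mathbf a}$. This gives the stated cost.

*Proof of Eq. (3).* Fix a deterministic model $f$ maximizing $\langle\phi_0\rangle_f$, and consider the list with $a^j=f(z^j)$. Since $w_i^{t+1}(f_i(y)|y)\le1$,

$$\sum_{j=1}^t\ln[1+\lambda g_i^j(y,f_i(y))]\le\ln d+\lambda\sum_{j=1}^t\bar g_i^j(y).\tag{A2}$$

Let $U_i^j$ be the mean of $\phi_i$ when the settings have distribution $\mu$, parties $1,\dots,i$ use $w^j$, and the others use $f$. Draw $y$ independently from $\mu_i$. The functions $w^j$ depend only on $z^1,\dots,z^{j-1}$. Conditional on these, the tuple obtained from $z^j$ by replacing its $i$th entry with $y$ has distribution $\mu$, because $\mu$ is a product.

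Hence $\mathbb E\bar g_i^j(y)=\mathbb EU_i^j$. By Jensen's inequality and Eq. (A1), the $j$th term on the left of Eq. (A2) has expectation at least $\lambda\mathbb EU_{i-1}^j$. Thus

$$\sum_j\mathbb EU_{i-1}^j\le\sum_j\mathbb EU_i^j+\frac{\ln d}\lambda.$$

Summing over $i$ and dividing by $t$ gives

$$B(\phi_0)\le\mathbb E\langle R\rangle_{p_{\mathbf a}}-1+\frac c{\eta t}.$$

The fresh sample is unbiased, so $\mathbb E\langle R\rangle_{p_{\mathbf a}}=\mathbb E\langle R\rangle_{\hat p_{\mathbf a}}\le\mathbb E\langle R\rangle_\nu$. Equation (3) follows.

*Proof of Eq. (4).* Conditional on $z^1,\dots,z^t$, each $\langle R'\rangle_{\hat p_{\mathbf a}}$ is an average of $t^5$ independent variables in $[0,t]$ with mean at most $B(R')$. By Hoeffding's lemma, the expected maximum of these $d^{lt}$ averages exceeds $B(R')$ by at most

$$t\sqrt{\frac{lt\ln d}{2t^5}}\le\frac{\sqrt c}{2t}\le\frac c{3t},$$

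where we used $l\ge2$ and $c\ge4\ln2$. ∎

### 2. Proof of Theorem 1

*(i)* Since $c/(\eta t)\le c\le t$, we have $|u_{n,k}|\le2t\le J/2$. In particular, $F_n>0$. Condition on the earlier trials and the random numbers used for them. Then $R_n$ is fixed, and the $u_{n,k}$ are i.i.d. and independent of $X_n$. Let $\bar u$ be their mean. Under LR, Eq. (3) gives

$$\mathbb E[F_n\mid\text{past}]\le(1+\bar u)(1-\bar u/J)^J\le(1+\bar u)e^{-\bar u}\le1.$$

Therefore $\mathbb ET\le1$, and $p_N$ is valid. The comparison follows from $T\ge T^{(\rm sPBR)}/2$.

*(ii)* Store only those table entries that have been changed. Each gradient has at most $1+Jt^5d^l$ nonzero entries. The procedure is called $(t-1)J$ times per trial, and $l^2\le t/\ln2$. The total cost is $O(t^{11}d^{l(t+1)})$, which is $O(d^{2lt})$ because $d^l\ge4$.

*(iii)* The inequality $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$ gives

$$\ln F_n\ge\ell_n(R_n)-\frac c{\eta t}-\frac1t.\tag{A3}$$

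Each $\ell_n$ is concave on $[1/t,t]^K$. Its gradient is a difference of nonnegative vectors with Euclidean norms at most $t$ and $1$, so its squared norm is at most $t^2+1$.

Let $R'$ be $R$ clipped to $[1/t,t]$, and put $\xi=\sqrt{K/N}$. Clipping does not increase the distance to $R'$. Together with concavity, this gives the usual gradient-ascent estimate [18]

$$\ell_n(R')-\ell_n(R_n)\le\frac{\|R_n-R'\|^2-\|R_{n+1}-R'\|^2}{2\xi}+\frac\xi2(t^2+1).$$

Summing and using $\|R_1-R'\|^2\le(t-1)^2K$, we obtain

$$\sum_n\ell_n(R_n)\ge\sum_n\ell_n(R')-(t^2-t+1)\sqrt{KN}.\tag{A4}$$

We now bound the two parts of $\ell_n(R')$. Because $1/R^{[\eta]}=\eta+(1-\eta)/R\ge\eta$ and $1/R'\le1/R+1/t$,

$$\ln (R')^{[\eta]}\ge\ln R^{[\eta]}-\frac1{\eta t}.\tag{A5}$$

Also, $B(R')\le1+1/t$. By Eq. (4), each of the $NJ$ variables $\langle R'\rangle_{\nu_{n,k}}\in[0,t]$ has conditional mean at most $1+1/t+c/(3t)$. The Azuma–Hoeffding inequality shows that

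$$\frac1N\sum_n(\langle R'\rangle_{\nu_n}-1)\le\frac2t+\frac c{3t},\tag{A6}$$

except with probability at most $e^{-2NJ/t^4}=e^{-8N/t}$.

The losses per trial in Eqs. (A3), (A5), and (A6) total at most

$$\frac{c+1}{\eta t}+\frac{3+c/3}t\le\frac{7c/6+5/2}{\eta t}\le\frac{3c}{\eta t}.$$

The averaging in Eq. (5) costs a further $\ln[2(t-1)]\le(t-1)\sqrt{KN}$ in $\ln T$. Adding this to the loss in Eq. (A4) proves Eq. (6).

*(iv)* Let $R$ be either function in Eq. (1). We have $\langle1/R^*\rangle_q\le1$ and $\langle1/R^\circ\rangle_q=1-h_q$. Thus $Y=\ln R^{[\eta]}(X)$ satisfies $Y\le\ln t$ and $\mathbb Ee^{-Y}\le1$. Since $y^2\le e^{-y}$ for $y\le0$, it follows that $\mathbb EY^2\le1+\ln^2t\le t$.

By Chebyshev's inequality, the average in Eq. (6) is at least $\mathbb EY-1/t$, except with probability $t^3/N$. Also $e^{-8N/t}\le t^3/N$. So, with probability at least $1-2t^3/N$,

$$\hat G_N\ge\mathbb EY-\frac{4c}{\eta t}-t^2\sqrt{K/N}.\tag{A7}$$

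For $R=R^\circ$ and $\eta=1/2$, Jensen's inequality gives $\mathbb EY\ge-\ln(1-h_q/2)\ge h_q/2$.

For $R=R^*$ and $\eta=1/k$, it gives $\mathbb EY\ge S_q-\ln(1+\chi_q/k)$. Put $k_0=\sqrt{\chi_qt/(4c)}$ and $k=\min\{t,\max\{2,\lceil k_0\rceil\}\}$. Then $k\le k_0+2$, so

$$4ck/t\le2\sqrt{c\chi_q/t}+8c/t.$$

If $k\ge k_0$, then $\ln(1+\chi_q/k)\le\chi_q/k\le2\sqrt{c\chi_q/t}$. Otherwise $k=t$, and the same final bound follows from $\ln(1+y)\le\sqrt y$.

Applying Eq. (A7) to the better of these two choices proves Eq. (7). ∎

### 3. Proof of Theorem 2

Dinur's PCP theorem [27], followed by the linear-size gap-preserving reductions of Ref. [28], gives constants $\Delta,\gamma>0$ and a polynomial-time map with the following property. A 3SAT formula with $m$ clauses is sent to a graph with $n\le m(\ln m)^{O(1)}$ edges and maximum degree at most $\Delta$. If the formula is satisfiable, the graph is 3-colorable. Otherwise, every 3-coloring has at least $\gamma n$ monochromatic edges. We may assume that there are no isolated vertices and, by taking disjoint copies, that $n\ge m$.

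Assume without loss of generality that $\epsilon\le1$. Put $\kappa=1/(1+\epsilon/2)$ and $N=\lceil\exp(n^\kappa)\rceil$. Then

$$(\ln N)^{-1/2-\epsilon}=o(n^{-1/2}),\qquad(\ln N)^{-1-\epsilon}=o(n^{-1}),\qquad n^3\le(\ln N)^5.\tag{A8}$$

In each case we construct a source whose probability table can be computed without knowing a coloring. Simulating $N$ trials and running the protocol then decides the formula in time $2^{O(n^\kappa)}$. This proves the theorem for any $\theta\in(\kappa,1)$.

Identify the three colors with the nonzero elements of $\mathbb F_2^2$. Give each vertex two variables in $\mathbb F_2^2$, called *shares*, whose sum represents its color.

#### Case (a): no-signaling sources

Let $W$ be the set of bit positions of all shares, four per vertex. Let $D_w$ be the degree of the vertex containing $w$, and put $\sigma^2=\sum_wD_w^2\le8\Delta n$.

Alice's setting is an edge $e$. Her outcome $a$ is one of the 96 assignments to its eight bits that give its ends distinct colors. Let $v(e,a)\in\{0,\pm1\}^W$ equal $(-1)^{\rm bit}$ at these eight positions and zero elsewhere. Bob's settings are $n^3$ vectors $g\in\{\pm1\}^W$, drawn independently and uniformly when the source is constructed. His outcome is $b=\pm1$. With $u$ the uniform distribution of $(e,g,a,b)$, set

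$$q=Ru,\qquad R=1+\frac{b\;g\cdot v(e,a)}{16}\in[1/2,3/2].$$

Complementing all eight bits preserves both colors and negates $v$. Both outcome marginals are therefore uniform for every setting pair, and $q$ is no-signaling. Extend $R$ to unused outcome labels by identifying them with a fixed used label.

For a deterministic strategy $f$ of Alice, let $V_f=\sum_ev(e,f(e))$, and let $\Lambda(f)$ be the average of $|g\cdot V_f|$ over Bob's settings. Optimizing Bob's response gives

$$B(R)=1+\max_f\Lambda(f)/(16n).$$

The mean central limit theorem [29] states that a sum of independent centered variables $Y_w$ is within Wasserstein distance $\sum_w\mathbb E|Y_w|^3/\sum_w\mathbb EY_w^2$ of the centered Gaussian with the same variance. For uniform $g$, the mean of $|g\cdot V_f|$ is therefore within $\Delta$ of $\sqrt{2/\pi}\,\|V_f\|$.

Since $|g\cdot V_f|\le8n$, Hoeffding's inequality bounds the probability of a sampling error above $n^{1/4}$ by $2\exp(-n^{3/2}/32)$. There are $96^n$ strategies. Hence, with probability $1-o(1)$,

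$$\Lambda(f)=\sqrt{2/\pi}\,\|V_f\|+O(n^{1/4})\quad\text{for all }f.\tag{A9}$$

Assume this, and define the efficiently computable number

$$\tau=\langle\ln R\rangle_q-\sqrt{2/\pi}\,\frac\sigma{16n}.$$

*Unsatisfiable formulas.* Given $f$, call $w$ *disputed* if the edges at its vertex do not all assign it the same value. A vertex with no disputed bit has a well-defined color, and an edge between two such vertices is properly colored. Thus at least $\gamma n$ edges meet a vertex with a disputed bit, and $\sum_{w\text{ disputed}}D_w\ge\gamma n$.

For disputed $w$, we have $D_w\ge2$ and $(V_f)_w^2\le(D_w-2)^2\le D_w^2-2D_w$. Consequently,

$$\|V_f\|\le\sqrt{\sigma^2-2\gamma n}\le\sigma-\gamma\sqrt{n/(8\Delta)}.$$

Jensen's inequality gives $S_q\ge\langle\ln R\rangle_q-\ln B(R)$. With Eq. (A9), this yields

$$S_q\ge\tau+c_1n^{-1/2}-O(n^{-3/4})\tag{A10}$$

for a constant $c_1>0$ determined by $\gamma$ and $\Delta$.

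*Satisfiable formulas.* Apply a uniformly random permutation $\Pi$ of the colors to a proper coloring. Then choose the shares of each vertex independently and uniformly, subject to its color. This defines a random strategy $f$ with $\|V_f\|=\sigma$ and with each $f(e)$ uniform. Put

$$Y_g=\operatorname{sgn}(g\cdot V_f),\qquad\psi(e,g,a)=\mathbb E[Y_g\mid f(e)=a],$$

where $\operatorname{sgn}0=0$. Let Bob output a sign with conditional mean $(1-\zeta)Y_g$, where $\zeta=n^{-1/4}$. The resulting LR distribution is $p=u\,[1+(1-\zeta)b\psi]$.

Conditional on $\Pi$, the variable $Y_g$ has mean zero, because complementing all bits negates it. Also conditional on $\Pi$, the variables $f(e)$ for the edges of a matching are independent. Bessel's inequality therefore gives

$$\sum_{e\text{ in the matching}}\mathbb E\big[\mathbb E[Y_g\mid\Pi,f(e)]^2\big]\le1.$$

The edges split into at most $2\Delta$ matchings. By Jensen's inequality, $\langle\psi^2\rangle_q=\langle\psi^2\rangle_u\le2\Delta/n$. Moreover,

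$$\langle b\psi\rangle_q=\frac{\langle\psi\;g\cdot v\rangle_u}{16}=\frac{\mathbb E\Lambda(f)}{16n}.$$

Using $-\ln(1+y)\le-y+y^2/\zeta$ for $y\ge\zeta-1$, we find

$$\Big\langle\ln\frac qp\Big\rangle_q\le\langle\ln R\rangle_q-(1-\zeta)\frac{\mathbb E\Lambda(f)}{16n}+\frac{2\Delta}{n\zeta}\le\tau+O(n^{-3/4}).\tag{A11}$$

*The decision.* Answer "unsatisfiable" if $\hat G_N\ge\tau+c_1/(2\sqrt n)$. For unsatisfiable formulas and large $n$, hypothesis (a) and Eqs. (A8) and (A10) give this answer with probability at least $2/3$.

For satisfiable formulas, apply Eq. (2) with $\delta=c_1/(4\sqrt n)$ and with $\tau+\delta$ in place of $\tau$. Since $|\ln(q/p)|=O(\ln n)$, Eq. (A11) and Chebyshev's inequality show that this answer has probability $o(1)$.

#### Case (b): quantum sources

In addition to the shares, introduce a $3\times3$ array of $\mathbb F_2^2$-valued variables for each end of each edge. Impose the following constraints.

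- Each column of each array sums to zero, and so does its third row. These are four constraints per array.
- The first row of each array has the same sum as the shares of its vertex, and this sum is nonzero.
- For each edge, the second rows of its two arrays have distinct nonzero sums.

There are $11n$ constraints and at most $22n$ variables. Alice's setting is a constraint, and her outcome is a uniformly random satisfying assignment to its variables. There are at most $6\cdot16^2=1536$ such assignments. Bob's setting is a variable. If it occurs in Alice's constraint, he outputs her value for it. Otherwise he outputs an independent uniform element of $\mathbb F_2^2$. This defines $q$.

*The source is quantum for every graph.* Using shared randomness, choose a uniform color for each vertex, shares with that sum, and a uniform ordered pair of distinct colors for each edge. These choices prescribe the sum of every row and column of every array.

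Treat each array and each of its two bit positions separately. If the first and second rows have the same prescribed parity, fill the array with classical bits. Otherwise use the Mermin–Peres square [22]. This is an array of two-qubit Pauli observables that commute along each line and have product $\pm\mathbb 1$ there, with an odd number of negative products. Negating one entry flips one row sign and one column sign, so every odd pattern can be realized.

The parties share two Bell pairs for each such square. Alice measures the line occurring in her constraint, and Bob measures the transpose of the entry he is asked for. A constraint meets each array in at most one line, so this is well defined. Alice always satisfies her constraint, and Bob agrees with her whenever his variable occurs in it.

Now let both parties add to their answers a shared uniform element of the group generated by two kinds of moves:

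- adding the same element to both shares of a vertex;
- adding the same element to the four entries in two rows and two columns of an array.

These moves preserve all colors and line sums. They act transitively on the assignments to a constraint with given sums, so Alice's outcome becomes uniform. If Bob's variable is outside her constraint, some move shifts it by any prescribed element and fixes all her variables. His outcome is then uniform and independent of hers. This realizes $q$.

*Satisfiable formulas.* In the same construction, take all vertex colors and edge pairs from one randomly permuted proper coloring. They have the required uniform marginals, and all arrays are filled classically. Hence $q$ is LR, and validity gives $\Pr(p_N\le1/3)\le1/3$.

*Unsatisfiable formulas.* In a deterministic LR model, Bob's answers assign values to all variables, where we read unused labels as zero. Color each vertex by the sum of its shares, or arbitrarily if this sum is zero. If all eleven constraints belonging to an edge hold, summing the entries of each of its arrays shows that the first two row sums agree. That edge is then properly colored. So at least $\gamma n$ constraints fail.

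Each failed constraint contains a variable for which the parties' answers have probability zero under $q$. Thus every LR distribution puts weight at least $\gamma n/(11n\cdot22n)$ outside the support of $q$. By the Cauchy–Schwarz inequality, $h_q\ge\gamma/(242n)$. For large $n$, Eq. (A8) and hypothesis (b) give $\Pr(p_N\le1/3)\ge2/3$. This decides the formula. ∎

For the claim in Sec. V, choose the joint setting uniformly from the $40n$ pairs consisting of a constraint and one of its variables. The source is still LR for satisfiable formulas, and now $h_q\ge\gamma/40$ for unsatisfiable ones. Detection with time and number of trials polynomial in $n$ would put 3SAT in BPP.

### 4. Proof of $G_{\rm sPBR}<S_q$ for large $d$

The CGLMP function can be written as $I_d=4(1-2\xi)$ with $\xi=k/(d-1)$. Here $k\in\{0,\dots,d-1\}$ is a setting-dependent combination of the outcomes modulo $d$. In a deterministic model, the values of $k$ at the four setting pairs sum to $-1$ modulo $d$ [25,26].

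The state has Schmidt coefficients $a_j\propto[(j+1)(d-j)]^{-1/2}$ for $0\le j<d$. At every setting pair, $k$ has distribution

$$q_k=\frac1d\Big|\sum_ja_je^{2\pi ij(k+1/4)/d}\Big|^2.$$

We need two limits. First, Riemann sums and the identity

$$\int_0^1\frac{e^{2\pi i\beta y}}{\sqrt{y(1-y)}}\,dy=\pi e^{i\pi\beta}J_0(\pi\beta),$$

used at $\beta=1/4$ and $\beta=-3/4$, give

$$q_{d-1}/q_0\to J_0(3\pi/4)^2/J_0(\pi/4)^2>0.\tag{A12}$$

The limit is positive because the first zero of the Bessel function $J_0$ exceeds $2.4>3\pi/4$.

Second, $\langle\xi\rangle_q\to0$. This is essentially the result of Ref. [30], and we include a short derivation. Equations (11) and (13) of Ref. [26] state that

$$\langle I_d\rangle_q=\sum_{j\ne j'}\frac{2a_ja_{j'}}{(d-1)\cos[\pi(j-j')/(2d)]}.$$

Put $H_d=\sum_{i=1}^d1/i$. Normalization gives $a_{v-1}^2=a_{d-v}^2\ge1/(2H_dv)$. All terms are positive, so keeping those with $\{j,j'\}=\{v-1,d-u\}$ and $1\le u,v\le d/2$ yields

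$$\langle I_d\rangle_q\ge\frac4{\pi H_d}\sum_{u,v\le d/2}\frac1{(u+v)\sqrt{uv}}\ge\frac{4[\pi\ln(d/2)-8]}{\pi H_d}\to4.$$

The second inequality follows by comparison with the integral over $[1,d/2]^2$.

The standardized CGLMP function is $\frac43(1-\xi)$. Thus $G_{\rm sPBR}$ is the maximum of $\langle\ln R\rangle_q$ over

$$R=1-\omega+\tfrac43\omega(1-\xi),\qquad0\le\omega\le1.$$

Fix the maximizer. For large $d$, it has $\omega>0$ because the inequality is violated, and $\omega<1$ because $q_{d-1}>0$.

Suppose that $G_{\rm sPBR}=S_q$ for infinitely many $d$. For these $d$,

$$0=\langle\ln(Rp^*/q)\rangle_q\le\ln\sum_{x:q(x)>0}R(x)p^*(x)\le\ln\langle R\rangle_{p^*}\le0.$$

Equality throughout forces $q=Rp^*$ and $\langle\xi\rangle_{p^*}=1/4$. Every deterministic model occurring in $p^*$ must then have four values of $k$ with sum exactly $d-1$. If one of them is $d-1$, the other three are zero. Hence $3p^*(k=d-1)\le p^*(k=0)$, that is,

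$$\frac{3q_{d-1}}{1-\omega}\le\frac{q_0}{1+\omega/3}.$$

By Eq. (A12), $1-\omega$ stays bounded away from zero. But $p^*\le q/(1-\omega)$, so

$$\frac14=\langle\xi\rangle_{p^*}\le\frac{\langle\xi\rangle_q}{1-\omega}\to0,$$

a contradiction. ∎
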